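# In its own model, with known noise variance, GML oversmooths more often than not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized maximum likelihood (GML) tunes a splinelike smoother by maximizing a normal empirical Bayes likelihood. Simulations from that model suggest that it tends to select too few degrees of freedom. We prove that, within the model and with known noise variance, it does so with probability greater than 1/2, for every sample size, design and finite true smoothing parameter. When the true parameter is infinite, GML selects the smoothest fit with probability greater than 1/2. The constant is sharp, and the results concern the global maximum of a likelihood that may have several modes. Under the same assumptions, the likelihood ratio statistic against rougher alternatives exceeds $t$ with probability at most $1.3\{1-\Phi(\sqrt t)\}$. GML is the only criterion in Efron's class with the oversmoothing property. For each of the others, including $C_p$, the worst-case probability of undersmoothing, over splinelike smoothers in the same model, is at least 3/4.

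*Key words and phrases.* GML, $C_p$, end zone, median bias, level crossings, variance components.

## 1. Introduction

A rule for choosing a smoothing parameter can err by making the fitted curve too rough or too smooth. A user would like to know which error to expect.

Efron (2001) studied this matter for GML and $C_p$. He generated 600 data sets from the empirical Bayes model for which GML is the maximum likelihood estimate, with true degrees of freedom $\nu=5$. The GML estimates $\hat\nu$ leaned low, and 44 of them collapsed to a straight line. His Section 9 examines this tendency for that design.

This paper asks whether the tendency is a law. Does GML oversmooth more often than not for *every* splinelike smoother? And do the other criteria in Efron's class?

The slope of the log likelihood at the true value is easy to handle. It is a centered positive quadratic form in normal variables, so it points toward rougher fits with probability at most 1/2 [Székely and Bakirov (2003)]. But the likelihood can fall and then rise to a higher mode. Efron calls this "reach-back," and it occurred for 13 of the 57 samples in his end zone. The slope probability can be arbitrarily close to 1/2, so no fixed margin is available to absorb such events.

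Nevertheless, for data from the GML model with known noise variance,

$$\operatorname{Prob}\{\hat\nu>\nu\}<1/2 \tag{1.1}$$

for every splinelike smoother and every true $\nu$ (Theorem 1). Let $R$ be twice the log likelihood ratio, maximized over fits rougher than the true one. Under the same assumptions, Theorems 1 and 2 give

$$\operatorname{Prob}\{R>t\}\le\min\Big\{\tfrac12e^{-t/2},\ \tfrac{3\sqrt3}{4}\,[1-\Phi(\sqrt t)]\Big\},\qquad t\ge0. \tag{1.2}$$

Here $1-\Phi(\sqrt t)$ is the tail of the 50:50 chi-square mixture of Self and Liang (1987). Theorem 3 shows that (1.1) fails, for some splinelike smoothers, for every other criterion in Efron's class.

Earlier work is mostly asymptotic or specific to a design. Kou and Efron (2002) and Kou (2003, 2004) develop the geometry, efficiency and large-sample behavior of these criteria. Wahba (1985) shows that GML asymptotically *under*smooths certain fixed smooth curves, which is a different sampling model. Closest to (1.1) are Crainiceanu, Ruppert and Vogelsang (2003), who calculate underestimation probabilities for particular designs from the sign of the score. Crainiceanu and Ruppert (2004) give a representation for simulating the global likelihood ratio, one design at a time, and show that the usual chi-square mixture can fail even asymptotically.

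Among recent results related to (1.2), Dicker and Erdogdu (2017) obtain concentration bounds with design-dependent constants. Zhang, Ekvall and Molstad (2024) obtain asymptotically uniform coverage from the score, and the same authors (2025) obtain finite-sample validity by splitting the data. Those papers allow unknown noise variance, which we do not. On the other hand, (1.2) applies to the ordinary unsplit likelihood ratio and is within a factor 1.3 of the best possible design-free bound at every $t$.

Section 2 sets up the likelihood process. Section 3 counts its level crossings, and Section 4 bounds its slope at a crossing. Sections 5–7 prove the three theorems. Section 8 contains remarks, including an application to meta-analysis and small area models, and a summary.

## 2. The likelihood process

A *splinelike smoother* is $\hat{\mathbf f}=U\operatorname{diag}(a_{\lambda i})U'\mathbf y$, where $U$ is a fixed orthogonal matrix and

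$$a_{\lambda i}=\frac1{1+\lambda k_i},\qquad b_{\lambda i}=1-a_{\lambda i},\qquad k_i\ge0. \tag{2.1}$$

Its degrees of freedom $\nu$, the trace of the smoothing matrix, decrease with $\lambda$. Coordinates with $k_i=0$ carry no information about $\lambda$. All sums below run over the $m\ge1$ coordinates with $k_i>0$, and nothing further is assumed about the $k_i$.

Let $\mathbf z=U'\mathbf y/\sigma$, with $\sigma$ known. The GML model for $w_i=z_i^2$ is

$$w_i\overset{\text{ind}}\sim\chi^2_1/b_{\lambda i},\qquad 0<\lambda\le\infty. \tag{2.2}$$

The GML estimate $\hat\lambda$ is any global maximizer of the likelihood (2.2). The value $\lambda=\infty$ involves no prior at all: for cubic splines it says that the true curve is a straight line.

Fix the true value $\lambda_0$, with degrees of freedom $\nu$, and put

$$\theta=\frac1\lambda-\frac1{\lambda_0},\qquad c_i=\frac1{k_i+1/\lambda_0},\qquad \xi_i=b_{\lambda_0i}w_i .$$

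The $\xi_i$ are independent $\chi_1^2$ variables, and rougher fits correspond to $\theta>0$. Define

$$\beta_i=\frac{b_{\lambda i}}{b_{\lambda_0i}}=\frac1{1+\theta c_i},\qquad \alpha_i=1-\beta_i,$$

$$L=-\sum\log\beta_i,\qquad \Lambda=L-\sum\alpha_i,\qquad B=\sum\alpha_i^2,\qquad Q_j=\sum\alpha_i^j\xi_i .$$

Twice the log likelihood ratio of $\lambda$ to $\lambda_0$ is then

$$Y=Q_1-L. \tag{2.3}$$

Through Section 6 we take $\theta>0$, and dots denote derivatives with respect to $s=\log\theta$. We have $\dot\alpha_i=\alpha_i\beta_i$, $\dot L=\sum\alpha_i$ and $\dot\Lambda=B$. The logarithmic series gives $\Lambda>B/2$. Also

$$\dot Y=\sum\alpha_i\beta_i\xi_i-\sum\alpha_i=Y+\Lambda-Q_2. \tag{2.4}$$

The path $Y$ tends to 0 as $s\to-\infty$ and to $-\infty$ as $s\to\infty$. It has at most $2m-1$ critical points, because $dY/d\theta$ is a nonzero rational function whose numerator has at most that degree. We will bound the probability of

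$$\mathcal E_t=\{Y\ge t\text{ for some }\theta>0\}.$$

The likelihood ratio $e^{Y/2}$ changes the law of $\xi_i$ to that of $\xi_i/\beta_i$. Since $\alpha_i/\beta_i=\theta c_i$, this substitution turns $Y$ into

$$T=\theta S-L,\qquad S=\sum c_i\xi_i,$$

and therefore

$$E\{F(\boldsymbol\xi)\}=E\{e^{-T/2}F(\boldsymbol\xi/\boldsymbol\beta)\}. \tag{2.5}$$

The important feature is that *$S$ does not depend on $\theta$*. This reflects Efron's observation that the expectations of $\mathbf w$ lie on a straight line.

## 3. Level crossings

Bounding a maximum by counting crossings is a familiar method [Davies (1977)], as is changing measure at a crossing time [Siegmund (1985)]. In our problem the two combine to give an exact identity.

Let $G=\sum g_i\xi_i-g_0$, with all coefficients $g_0,\dots,g_m$ positive. Write $E\{\delta(G)F\}$ for the density of $G$ at zero times $E\{F\mid G=0\}$. To fix a version, write $\boldsymbol\xi=\rho\boldsymbol\omega$, where $\rho=\sum\xi_i$ has the $\chi^2_m$ density $f_m$ and is independent of $\boldsymbol\omega$. Then

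$$E\{\delta(G)F\}=E\left\{\frac{f_m(\rho_\omega)F(\rho_\omega\boldsymbol\omega)}{\sum g_i\omega_i}\right\},\qquad \rho_\omega=\frac{g_0}{\sum g_i\omega_i}. \tag{3.1}$$

For smooth $F$ this is a smooth function of the coefficients. The first lemma is Rice's formula.

**Lemma 1.** *Suppose the coefficients of $G$ are positive smooth functions of $s$. For measurable $F\ge0$,*

$$E\sum_{s:\,G(s)=0}F(s,\boldsymbol\xi)=\int E\{\delta(G)\,|\dot G|\,F\}\,ds. \tag{3.2}$$

*With probability one, all zeros of $G$ are simple.*

*Proof.* Given $\boldsymbol\omega$, the zeros are the solutions of $\rho_\omega(s)=\rho$. By the change of variables formula with multiplicities, the conditional expectation of the sum is $\int f_m(\rho_\omega)|\dot\rho_\omega|F(s,\rho_\omega\boldsymbol\omega)\,ds$. At a zero, $\dot G=-\dot\rho_\omega\sum g_i\omega_i$, which gives (3.2). For the last statement take $F=1\{\dot G=0\}$. □

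The lemma applies both to $Y-t$, for $t\ge0$, and to $\dot Y$. Put

$$q_0=\operatorname{Prob}\Big\{S>\sum c_i\Big\},\qquad q_t=0\quad(t>0).$$

Since $Y=\theta(S-\sum c_i)+O(\theta^2)$, the number $q_t$ is the probability that the path starts above level $t$.

**Lemma 2.** *For $t\ge0$,*

$$\int_{-\infty}^\infty(\Lambda+t)\,E\{\delta(Y-t)\}\,ds=e^{-t/2}-q_t. \tag{3.3}$$

*Proof.* Let $f_S$ be the density of $S$ and let $r(s)=(L+t)/\theta$. By (2.5),

$$E\{\delta(Y-t)\}=e^{-t/2}f_S(r)/\theta .$$

Also $\dot r=-(\Lambda+t)/\theta$. Thus $r$ decreases to zero, starting from $\infty$ if $t>0$ and from $\sum c_i$ if $t=0$. The integral equals $e^{-t/2}\operatorname{Prob}\{S<r(-\infty)\}$. □

Comparing (3.2) with (3.3) shows what remains to be done. We need the mean absolute slope of $Y$, given $Y=t$, to be less than $\Lambda+t$.

## 4. Conditional moments

Fix $s$ and a number $\ell\ge\sum\alpha_i$, and let $E_*$ denote expectation given $Q_1=\ell$. Put $\Delta=\ell-\sum\alpha_i$. Define the saddlepoint $\tau\in[0,1/\max\alpha_i)$ by

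$$\sum\gamma_i=\ell,\qquad \gamma_i=\frac{\alpha_i}{1-\tau\alpha_i}. \tag{4.1}$$

We use two published facts. The first is the chi-square form of Stein's (1981) identity: for smooth $F$ of bounded support,

$$E\{(\xi_i-1)F\}=2E\{\xi_i\,\partial F/\partial\xi_i\}. \tag{4.2}$$

The second is Yamazato's (1978) theorem that every self-decomposable distribution on the line is unimodal. Sums of independent gamma variables are self-decomposable.

**Lemma 3.**

(a) $E_*Q_2^2=B\,E_*Q_2+\Delta\,E_*Q_3$.

(b) $E_*Q_3/E_*Q_2\le\sum\alpha_i^2\gamma_i\big/\sum\alpha_i\gamma_i$.

(c) *If $\Delta>0$, then* $E_*Q_2^2\le(\Delta/\tau)\,E_*Q_2$.

*Proof.* (a) Let $\psi$ be smooth with compact support. By (4.2), the two expectations

$$E\{(Q_2-B)\,Q_2\,\psi(Q_1)\}\qquad\text{and}\qquad E\Big\{\Big(Q_1-\sum\alpha_i\Big)Q_3\,\psi(Q_1)\Big\}$$

both equal $2E\{Q_4\psi(Q_1)+Q_2Q_3\psi'(Q_1)\}$. Since $\psi$ is arbitrary and the conditional moments are continuous in $\ell$, (a) follows.

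(b) There is equality when $m=1$, so let $m\ge2$. The density $g$ of $\sum\gamma_i\xi_i$ is then bounded, unimodal, and continuous on $(0,\infty)$.

Tilting by $e^{\tau Q_1/2}$ preserves the conditional law given $Q_1$ and gives $\alpha_i\xi_i$ the distribution $\gamma_i\chi_1^2$. Size-biasing a $\chi^2_1$ variable adds an independent $\chi_2^2$, a device used by Efron and Morris (1973). Hence

$$E_*\{\alpha_i\xi_i\}=\gamma_ih(\gamma_i),\qquad h(\gamma)=\int_0^\infty H(u)\frac{e^{-u/(2\gamma)}}{2\gamma}\,du, \tag{4.3}$$

where $H(u)=g(\ell-u)/g(\ell)$.

The function $H$ starts at 1, is nondecreasing before some $u_0\ge0$, and is nonincreasing after it. Integration by parts gives $h(\gamma)=1+\int e^{-u/(2\gamma)}dH(u)$. So $h(0+)=1$, and

$$2\gamma^2e^{u_0/(2\gamma)}h'(\gamma)=\int u\,e^{(u_0-u)/(2\gamma)}\,dH(u).$$

The right side is nonincreasing in $\gamma$, as one sees by treating $u<u_0$ and $u>u_0$ separately. Therefore $h$ first rises and then falls, with either phase possibly absent.

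Write $h_i=h(\gamma_i)$, and note that $\gamma_i$ increases with $\alpha_i$. For any $\kappa\le1$, the shape of $h$ provides a number $\alpha^*$ such that $(\alpha_i-\alpha^*)(h_i-\kappa)\le0$ for all $i$. Consequently, for positive weights $v_i$ and $\kappa\le1$,

$$\sum v_i(h_i-\kappa)=0\quad\Longrightarrow\quad\sum\alpha_iv_i(h_i-\kappa)\le0. \tag{4.4}$$

We apply (4.4) twice. Summing (4.3) gives $\sum\gamma_ih_i=\ell=\sum\gamma_i$. Taking $v_i=\gamma_i$ and $\kappa=1$ therefore shows that

$$\bar h=\sum\alpha_i\gamma_ih_i\Big/\sum\alpha_i\gamma_i\le1 .$$

This allows us to take $v_i=\alpha_i\gamma_i$ and $\kappa=\bar h$, giving

$$E_*Q_3=\sum\alpha_i^2\gamma_ih_i\le\bar h\sum\alpha_i^2\gamma_i .$$

Since $E_*Q_2=\bar h\sum\alpha_i\gamma_i$, this is (b).

(c) From $\tau\alpha_i\gamma_i=\gamma_i-\alpha_i$ we get $\tau\sum\alpha_i\gamma_i=\Delta$ and $\tau\sum\alpha_i^2\gamma_i=\Delta/\tau-B$. Thus (b) says $\Delta E_*Q_3\le(\Delta/\tau-B)E_*Q_2$. Substitute in (a). □

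## 5. The oversmoothing theorem

**Theorem 1.** *In model (2.2), for every splinelike smoother, every $\lambda_0\in(0,\infty]$ and every $t\ge0$,*

$$\operatorname{Prob}(\mathcal E_t)<\tfrac12e^{-t/2}. \tag{5.1}$$

*In particular, $\operatorname{Prob}\{\hat\nu<\nu\}>1/2$ if $\lambda_0<\infty$, and $\operatorname{Prob}\{\hat\lambda=\infty\}>1/2$ if $\lambda_0=\infty$. In neither statement can $1/2$ be increased.*

*Proof.* Apply Lemma 3 with $\ell=L+t$, so that $E_*$ is expectation given $Y=t$ and $\Delta=\Lambda+t$. Comparison of power series shows that

$$\frac{\alpha}{1-\alpha/2}<-\log(1-\alpha),\qquad 0<\alpha<1 .$$

Hence the solution of (4.1) satisfies $\tau>1/2$, and Lemma 3(c) gives $E_*Q_2^2<2\Delta E_*Q_2$. By (2.4),

$$E_*\dot Y^2=E_*(\Delta-Q_2)^2<\Delta^2 .$$

It follows that $E_*|\dot Y|<\Lambda+t$ for every $s$.

Let $n_+$ and $n_-$ count the upcrossings and downcrossings of level $t$. Lemmas 1 and 2 give

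$$En_-+En_+<e^{-t/2}-q_t .$$

Crossings alternate, and the path ends below $t$. So $n_--n_+$ is the indicator that the path starts above $t$, and

$$En_--En_+=q_t .$$

Adding the two relations gives $En_-<e^{-t/2}/2$. Since the zeros of $Y-t$ are simple, $n_-\ge1$ almost surely on $\mathcal E_t$. This proves (5.1).

If $\hat\lambda<\lambda_0$, then $\mathcal E_0$ occurs. When $\lambda_0$ is finite, $\hat\lambda=\lambda_0$ requires $S=\sum c_i$, an event of probability zero. This proves the two particular statements. For sharpness, take all the $k_i$ equal. Then $\hat\nu>\nu$ exactly when $\sum\xi_i>m$, and the probability of this tends to 1/2 as $m\to\infty$. □

The slope probability $q_0$ cancels in this proof. Its cancellation has a geometric meaning: the chance that the likelihood starts downward and later reaches back above its starting height is at most $En_+$, which is less than $1/2-q_0$. Reach-back never uses up the margin left by the skewness of the score.

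## 6. Tail probabilities

For large $t$, (5.1) is larger than the normal tail $1-\Phi(\sqrt t)$ by a factor of order $\sqrt t$. We can remove that factor by counting critical points instead of crossings.

Put $Q=Q_2$ and $N=\sum\alpha_i(\xi_i-1)$, and let $D$ be the operator $\sum\alpha_i\xi_i\,\partial/\partial\xi_i$. Direct calculation gives

$$\begin{gathered}DN=Q,\qquad \dot N=N-Q+B,\qquad D\dot N=\tfrac12\dot Q=Q_2-Q_3,\\ \dot T=T+\Lambda,\qquad DT=T+\Lambda-N .\end{gathered}\tag{6.1}$$

**Lemma 4.** (a) *For smooth $\varphi(s,\boldsymbol\xi)$,*

$$\frac d{ds}E\{\delta(N)Q\varphi\}=E\big\{\delta(N)\big[\tfrac12\dot Q\varphi+Q\dot\varphi+(Q-B)D\varphi\big]\big\}.$$

(b) *The function $\Pi(s)=2E\{\delta(N)Q\}$ is increasing, with $\dot\Pi=E\{\delta(N)\dot Q\}$, and satisfies $\Pi^2\le B/\pi$.*

*Proof.* (a) Replace $\delta$ by a smooth, compactly supported approximate identity $\delta_\epsilon$, and differentiate under the expectation. By (4.2), the term involving $\delta_\epsilon'$ is

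$$E\{\delta_\epsilon'(N)Q\dot N\varphi\}=\tfrac12E\{N\delta_\epsilon(N)\dot N\varphi\}-E\{\delta_\epsilon(N)D(\dot N\varphi)\}.$$

Let $\epsilon\to0$. By (3.1) the limits are locally uniform in $s$, and the first term on the right vanishes. Now use (6.1).

(b) Taking $\varphi=1$ in (a) gives the formula for $\dot\Pi$. Lemma 3(b) with $\tau=0$ then yields

$$\frac{\dot\Pi}{\Pi}=1-\frac{E_*Q_3}{E_*Q_2}\ge1-\frac{\sum\alpha_i^3}{B}=\frac{\dot B}{2B}>0 .$$

So $\Pi^2/B$ is nondecreasing. As $s\to\infty$, every $\alpha_i$ tends to 1, so that $B\to m$ and

$$\Pi\to2mf_m(m)=\frac{2(m/2)^{m/2}e^{-m/2}}{\Gamma(m/2)}\le\sqrt{m/\pi},$$

by Stirling's lower bound for the gamma function. □

**Theorem 2.** *Under the assumptions of Theorem 1,*

$$\operatorname{Prob}(\mathcal E_t)\le\frac{3\sqrt3}4\,[1-\Phi(\sqrt t)]. \tag{6.2}$$

*Proof.* Theorem 1 covers $t=0$, so let $t>0$. Let $\psi$ be smooth, with $0\le\psi\le1$ and compact support in $(t,\infty)$. Set $\tilde\psi(u)=e^{-u/2}\psi(u)$ and

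$$M(\psi)=\sum_{s:\,\dot Y=0}\operatorname{sign}(-\ddot Y)\,\psi(Y).$$

The substitution in (2.5) turns $\dot Y$ into $N$ and $-\ddot Y$ into $2Q-B-N$. Applying Lemma 1 to maxima and minima separately gives

$$EM(\psi)=\int E\{\delta(N)(2Q-B)\tilde\psi(T)\}\,ds. \tag{6.3}$$

The integral converges absolutely because the number of critical points is bounded.

Use Lemma 4(a) with

$$\varphi=\int_T^\infty\frac{\tilde\psi(u)}{\Lambda+u}\,du .$$

On $N=0$, (6.1) gives $Q\dot T+(Q-B)DT=(2Q-B)(T+\Lambda)$. The integrand of (6.3) therefore equals

$$-\frac d{ds}E\{\delta(N)Q\varphi\}+\int\tilde\psi(u)\,E\left\{\delta(N)1\{T<u\}\left[\frac{\dot Q/2}{\Lambda+u}-\frac{QB}{(\Lambda+u)^2}\right]\right\}du .$$

The quantity $E\{\delta(N)Q\varphi\}$ is nonnegative and at most a constant times $\Pi$, so it tends to zero as $s\to-\infty$. The first term thus makes a nonpositive contribution to (6.3). In the second term use $0\le\dot Q/2\le Q$. We obtain

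$$EM(\psi)\le\frac12\int\tilde\psi(u)\left[\int\frac{(\Lambda+u-B)_+}{(\Lambda+u)^2}\,\dot\Pi\,ds\right]du. \tag{6.4}$$

Change variables in the inner integral to $v=\sqrt{\pi/2}\,\Pi$. Lemma 4(b) gives $v^2\le B/2<\Lambda$, so

$$\frac{(\Lambda+u-B)_+}{(\Lambda+u)^2}\le\max_{r\ge u+v^2}\frac{r-2v^2}{r^2}=\begin{cases}(u-v^2)/(u+v^2)^2,&v^2\le u/3,\\ 1/(8v^2),&v^2>u/3.\end{cases}$$

The two pieces integrate in $v$ to $\sqrt3/(4\sqrt u)$ and $\sqrt3/(8\sqrt u)$. Hence (6.4) becomes

$$EM(\psi)\le\frac{3\sqrt3}4\int\psi(u)\frac{e^{-u/2}}{2\sqrt{2\pi u}}\,du\le\frac{3\sqrt3}4[1-\Phi(\sqrt t)].$$

Let $\psi$ increase to the indicator of $(t,\infty)$. Almost surely, each component of $\{s:Y>t\}$ is a bounded interval containing one more maximum than minimum. So $M(\psi)$ converges boundedly to the number of components, which is at least 1 almost surely on $\mathcal E_t$. □

The usual one-sided 5% cutoff, $t=2.71$, therefore has size at most 6.5% in every design. The cutoff 3.14 guarantees 5%. When the $k_i$ are equal and $m\to\infty$, the central limit theorem gives $\operatorname{Prob}(\mathcal E_t)\to1-\Phi(\sqrt t)$. The best constant in (6.2) thus lies between 1 and $3\sqrt3/4\doteq1.299$. We have not been able to decide whether it equals 1.

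## 7. The other criteria

Efron's class consists of GML, as the limiting case $p=1$, together with

$$\hat\lambda^{(p)}=\operatorname*{argmin}_\lambda\sum\Big[b_{\lambda i}^pw_i-\frac p{p-1}b_{\lambda i}^{p-1}\Big],\qquad p>1. \tag{7.1}$$

The choice $p=2$ is $C_p$. Let $\hat\nu^{(p)}$ be the selected degrees of freedom.

**Theorem 3.** *Let $p>1$, and let the data follow (2.2) with $\lambda_0=1$. The supremum of $\operatorname{Prob}\{\hat\nu^{(p)}>\nu\}$ over splinelike smoothers is at least $3/4$. The probability can exceed $1/2$ already for $m=2$.*

*Proof.* Now $\theta$ ranges over $[-1,\infty]$. The amount by which $\lambda$ improves on $\lambda_0$ in (7.1) is $\sum b_{\lambda_0i}^{p-1}J(\beta_i,\xi_i)$, where

$$J(\beta,\xi)=(1-\beta^p)\xi-\frac p{p-1}(1-\beta^{p-1}). \tag{7.2}$$

As a function of $\beta$, this vanishes at 1 and is bounded on $[0,1]$. It increases strictly up to $\beta=1/\xi$ and decreases strictly afterward.

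Take $j$ coordinates with $k_i=\epsilon$ and $j$ with $k_i=\epsilon^{-p}$. Let $\bar\xi_1,\bar\xi_2$ be the group means and $\beta_{(1)},\beta_{(2)}$ the two values of $\beta_i$. The improvement divided by $j$ is

$$\Big(\frac\epsilon{1+\epsilon}\Big)^{p-1}J(\beta_{(1)},\bar\xi_1)+(1+\epsilon^p)^{1-p}J(\beta_{(2)},\bar\xi_2). \tag{7.3}$$

Fix positive $\bar\xi_1,\bar\xi_2$ and let $\epsilon\to0$. The second term is $O(\epsilon^p)$ uniformly on bounded sets of $\theta$.

If $\bar\xi_1>1$, then (7.3) is at most $O(\epsilon^p)$ for $\theta\le0$. At the positive $\theta$ where $\beta_{(1)}=1/\bar\xi_1$, it is asymptotic to a positive multiple of $\epsilon^{p-1}$.

If $\bar\xi_2>1$, then (7.3) is at most $O(\epsilon^{p-1})$ for $\theta\le0$. At the positive $\theta$ where $\beta_{(2)}=1/\bar\xi_2$, it tends to a positive constant.

In either case $\hat\nu^{(p)}>\nu$ for all small $\epsilon$. By Fatou's lemma,

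$$\liminf_{\epsilon\to0}\operatorname{Prob}\{\hat\nu^{(p)}>\nu\}\ge1-\operatorname{Prob}\{\chi^2_j\le j\}^2 .$$

The right side is about 0.534 for $j=1$ and tends to 3/4 as $j\to\infty$. □

The weights $b_{\lambda_0i}^{p-1}$ let the two groups act on separate scales, giving the criterion two independent chances to undersmooth. The example is splinelike in the sense of (2.1). We do not claim that it arises from a cubic spline.

## 8. Remarks and summary

**A.** *Variance components.* Let $\mathbf y\sim N(X\boldsymbol\eta,V_\zeta)$, where $V_\zeta=V_0+\zeta K$ and $\zeta\ge0$. Assume $X$ has full column rank, $V_0$ is known and positive definite, and $K$ is known and positive semidefinite. Let the columns of $A$ be a basis for the error contrasts, and assume $A'KA\ne0$. Random effects meta-analysis and the Fay–Herriot model have this form when the sampling variances are taken as known.

Simultaneous diagonalization puts twice the restricted log likelihood ratio in the form (2.3). Here $\theta=\zeta-\zeta_0$, and the $c_i$ are the positive eigenvalues of $(A'V_{\zeta_0}A)^{-1}A'KA$. Thus (5.1) and (6.2) hold, and the restricted maximum likelihood estimate exceeds $\zeta_0$ with probability less than 1/2. The same is true for ordinary maximum likelihood, whose profile log likelihood adds the nonincreasing term $\frac12\log|X'V_\zeta^{-1}X|$.

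**B.** *Unknown $\sigma^2$.* Theorem 1 does not extend without further conditions to Wahba's version of GML, which also maximizes over $\sigma^2$. Take $\mathbf k=(1,1,2)$ and $\lambda_0=\infty$. The profile likelihood initially increases in $1/\lambda$ when $(w_1+w_2)/2>w_3$. This event has probability $1/\sqrt3>1/2$.

**C.** *The straight line matters.* Theorem 1 is false for general families of increasing variances. Suppose the variances are raised from 1 to $1+\epsilon$, one coordinate at a time. After $j$ steps, $Y/\epsilon\to\sum_{i\le j}(\xi_i-1)$ as $\epsilon\to0$. This mean-zero random walk is positive for some $j\le m$ with probability tending to 1 as $m\to\infty$.

**D.** *The other tail.* Theorem 2 has no analogue for alternatives smoother than the truth. With $m=1$ and $\lambda_0\to0$, that statistic tends to $\xi_1-1-\log\xi_1$ on $\{\xi_1<1\}$. It exceeds $t$ whenever $\xi_1<e^{-1-t}$, an event whose probability is of order $e^{-t/2}$.

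**E.** *Reach-back goes one way.* Efron found samples for which GML chose a straight line and $C_p$ did not. The reverse never happens, for any data. Use $\lambda_0=\infty$ as the reference value, so that $\xi_i=w_i$. For $p=2$, (7.2) and (2.4) give

$$\sum J(\beta_i,w_i)=Y+\dot Y+\Lambda .$$

At a finite GML estimate we have $Y\ge0$ and $\dot Y=0$. The sum is then positive, so $C_p$ strictly prefers that fit to $\lambda=\infty$.

**Summary.** For splinelike smoothers, with data from the GML model and known noise variance:

1. GML selects too many degrees of freedom less than half the time, whatever the design and however many modes the likelihood has.
2. Against rougher alternatives, the true tail probability of its likelihood ratio statistic is at most 1.3 times the 50:50 chi-square value.
3. Property 1 singles out GML within Efron's class. In particular it fails for $C_p$.
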